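# The threshold for efficient equilibrium selection in congestion games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer identified polyhedral conditions under which a congestion game has an easily computed equilibrium of low social cost. We determine what can be guaranteed without such conditions. With every class $\mathcal D$ of non-decreasing cost functions, subject to mild closure, growth and computability assumptions, we associate the value $\tau(\mathcal D)$ of an infinite linear program. We prove that this value is the exact threshold for equilibrium selection. (i) If the strategy polytopes have separation oracles, an additively approximate pure equilibrium of cost at most $\tau(\mathcal D)+\varepsilon$ times the optimum can be computed in polynomial time. Finding an exact pure equilibrium with this guarantee is in PLS. A single algorithm serves all classes. (ii) Achieving any factor below $\tau(\mathcal D)$ is NP-hard, even for approximate mixed equilibria of directed acyclic network games with a constant number of sources. (iii) For classes that satisfy a doubling condition and contain a strictly increasing function, the same threshold governs multiplicatively approximate pure equilibria of symmetric games, even if the strategy polytope has the integer decomposition property. As a by-product, the Bell number inapproximability of the social optimum for polynomial costs extends to network games.

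**Mathematics Subject Classification** 91A10 · 90C27 · 68Q17

# 1 Introduction

## 1.1 Motivation and background

In a congestion game, players choose sets of resources whose costs grow with the number of users. Pure Nash equilibria exist because they are the local minima of Rosenthal's potential [24]. Their social costs can differ enormously. For polynomial cost functions of degree $d$, the best equilibrium is within a factor $d+1$ of the optimum (see [7]), whereas the worst can be off by a factor $d^{\Theta(d)}$ [1]. It therefore matters which equilibrium an algorithm finds.

Kleer and Schäfer [17], building on [10, 12, 14], studied this *equilibrium selection* problem through the polytopes spanned by the players' strategies. Suppose that the sum of these polytopes has the integer decomposition property (IDP) and is box-totally dual integral (box-TDI). They show that the loads of a potential minimizer can then be computed efficiently. They also show that its cost is at most $\rho(\mathcal D)$ times the optimum, where $\rho(\mathcal D)$ is the non-atomic price of anarchy bound of the cost class $\mathcal D$. For network games with a common source, this gives a polynomial-time selection procedure.

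They point out that networks with several sources lie outside their framework, and they ask how far polyhedral techniques can go in computing good equilibria. Outside the framework there are two obstacles. Finding any pure equilibrium is PLS-complete [12], and finding a nearly optimal profile is NP-hard [22]. It is not clear how the two requirements interact. This leads to the question we answer:

> For a given class of cost functions and unrestricted strategy sets, what is the best social cost guarantee that an efficient equilibrium selection procedure can have?

## 1.2 Our contributions

The answer is the number $\tau(\mathcal D)$ of Definition 2.1. Our standing assumptions on $\mathcal D$ are given in Sect. 2.2. A *$\delta$-equilibrium* is a profile in which no player can gain more than $\delta$ times the average player cost.

1. **One algorithm attains $\tau(\mathcal D)$ for every class** (Sect. 3). Given separation oracles for the strategy polytopes, it computes in polynomial time a pure $\delta$-equilibrium of cost at most $\tau(\mathcal D)+\varepsilon$ times the optimum. For exact pure equilibria, the same task is in PLS. The algorithm alternates best responses with moves that reassign a random fraction of the players according to a linear program.

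2. **No smaller factor is achievable unless P = NP** (Sect. 4). This holds for directed acyclic networks with a constant number of sources, and even if mixed $\delta$-equilibria are accepted for a small constant $\delta$. Unless NP = coNP, a smaller factor cannot be reached by local search either.

3. **Symmetry and the IDP do not help** (Sect. 5.1). For classes that satisfy a doubling condition and contain a function with $c(1)<c(2)$, the threshold for $(1+\delta)$-approximate pure equilibria of symmetric games is again $\tau(\mathcal D)$. The hardness holds for polytopes with the IDP.

We evaluate the threshold for affine costs, and asymptotically for polynomial costs, in Sects. 5.2 and 5.3. In Sect. 5.4 we obtain tight inapproximability of the social optimum in networks.

## 1.3 Significance and implications of our results

Roughgarden [26] characterized the cost of the *worst* equilibrium for every class of cost functions. Contributions 1 and 2 give such a characterization for the equilibria that *can be found*. The table places the threshold among the known quantities; $B_d$ denotes the $d$-th Bell number.

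| | affine costs | degree $d\to\infty$ |
|---|---|---|
| selection with a common source [17] | $4/3$ | $(1+o(1))\,d/\ln d$ |
| price of stability [5, 7] | $1+1/\sqrt3$ | $\Theta(d)$ |
| approximating the optimum [20, 22] | $2$ | $B_{d+1}$ |
| **selection in general, $\tau(\mathcal D)$** | $(7+2\sqrt7)/6\approx 2.049$ | $(1+o(1))\,B_{d+1}\ln d$ |
| price of anarchy [1, 3, 8] | $5/2$ | $B_{d+1}\,e^{(1+o(1))d}$ |

In these cases the threshold exceeds the price of stability, so the obstacle is computational: better equilibria exist but cannot be found. The results also show how much the hypotheses of [17] achieve. For polynomial costs, passing from one source to sufficiently many (but constantly many) raises the attainable factor from sublinear to superexponential in $d$. Dropping box-TDI in symmetric games has the same effect.

Finally, every move of our algorithm lowers Rosenthal's potential. So in the worst case, no efficient selection rule improves on approximately minimizing this potential.

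## 1.4 Further comparison with related work

The closest hardness result is due to Paccagnan and Gairing [22]. For a cost function $c$ with $kc(k)$ convex, they show that the optimum is NP-hard to approximate below $\sup_{o\in\mathbb N}\mathbb E[Yc(Y)]/(o\,c(o))$, where $Y$ is Poisson with mean $o$. Their reduction, which builds on Feige [13], uses arbitrary strategy sets and involves no equilibrium condition. They match the bound by introducing taxes, whereas we leave the game unchanged. Roughgarden [25] earlier derived lower bounds on the price of anarchy from computational hardness.

Comparing a rounded linear programming solution with Poisson variables is due to Makarychev and Sviridenko [20]. Bilò et al. [4] study the approximation of the minimum potential. For the two examples in the table, one such rounding followed by improving moves already gives the stated upper bounds. Reassigning only a fraction of the players is what makes our bounds meet for every class. The stopping rule follows approximate local search [21], and the passage to multiplicative equilibria in symmetric games follows Chien and Sinclair [6].

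Our lower bound must exclude *all* cheap equilibria. For this we borrow *spatial coupling* from coding theory [18]. The shift argument of Sect. 4.3 is modelled on that of Yedla et al. [27], though it does not need their monotonicity assumptions. Removing unintended paths is a familiar step in hardness proofs for routing [9]. We do it with a constant-size structure obtained by Erdős's deletion method [11].

# 2 Preliminaries

## 2.1 Congestion games and Rosenthal's potential

A congestion game has players $[n]$, resources $[m]$, strategy sets $\mathcal S_i\subseteq\{0,1\}^m$, and non-negative, non-decreasing cost functions $c_e$. Each $c_e$ is given by its values on $[n]$. In a profile $s$, resource $e$ has load $x_e(s)$ and player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$. The social cost is $C(s)=\sum_iC_i(s)$, and OPT is its minimum. In a *network game*, the resources are the arcs of a digraph and $\mathcal S_i$ consists of all paths from the source of $i$ to her sink.

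For a cost function $c$, put $c(0)=0$ and $\varphi_c(k)=c(1)+\dots+c(k)$. The function $\varphi_c$ is convex. Rosenthal's potential is $\Phi(s)=\sum_e\varphi_{c_e}(x_e(s))$. It satisfies $\Phi(s)\le C(s)$, and a unilateral deviation changes $\Phi$ by exactly the change in the deviator's cost.

The *regret* of player $i$ is $C_i(s)-\min_{s_i'}C_i(s_i',s_{-i})$. A profile is a *$\delta$-equilibrium* if every regret is at most $\delta C(s)/n$. The sum of the regrets, or *total regret*, is then at most $\delta C(s)$. For mixed profiles we use expected costs. A pure profile is a *$(1+\delta)$-approximate equilibrium* if $C_i(s)\le(1+\delta)C_i(s_i',s_{-i})$ for all $i$ and $s_i'$.

We call a game *polytopal* if each $P_i=\operatorname{conv}(\mathcal S_i)$ has a polynomial-time separation oracle. In polynomial time one can then solve linear programs with constraints $x_i\in P_i$, and write a rational point of $P_i$ as a convex combination of strategies [15].

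## 2.2 Cost classes and the threshold

A *cost class* is a set $\mathcal D$ of non-decreasing functions $\mathbb N\to\mathbb Q_{\ge0}$ with the following properties.

- It is closed under addition and under multiplication by non-negative rationals.
- Some $c\in\mathcal D$ has $c(1)>0$.
- Each $c\in\mathcal D$ satisfies $c(k)\le2^{O(k)}$ and is computable in time polynomial in $k$.

An example is the class $\mathcal P_d$ of polynomials of degree at most $d$ with non-negative rational coefficients.

A *type* is a triple $\theta=(c,f,o)$ with $c\in\mathcal D$ and $f,o\in\mathbb N_0$. It describes a resource with load $f$ in an equilibrium and load $o$ in an optimum. For $t\in[0,1]$ define
$$\Delta_\theta(t)=\mathbb E\,\varphi_c\big(\mathrm{Bin}(f,1-t)+\mathrm{Poi}(to)\big)-\varphi_c(f).$$
Here and below, summands written in this way are independent. Thus $\Delta_\theta(t)$ is the change in potential when a fraction $t$ of the players is replaced by a random rounding of the optimum.

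A *mixture* $w$ assigns non-negative weights to finitely many types. Put
$$\Psi_w(t)=\sum_\theta w_\theta\Delta_\theta(t),\qquad \mathsf E(w)=\sum_\theta w_\theta\,fc(f),\qquad \mathsf O(w)=\sum_\theta w_\theta\,oc(o).$$

**Definition 2.1** The *selection threshold* of $\mathcal D$ is
$$\tau(\mathcal D)=\sup\Big\{\frac{\mathsf E(w)}{\mathsf O(w)}:\ \mathsf O(w)>0,\ \ \Psi_w(t)\ge0\text{ for all }t\in[0,1]\Big\}.$$

The value may be infinite. Let $X\sim\mathrm{Bin}(f,t)$ and $Y\sim\mathrm{Poi}(to)$ be independent. Since $c$ is non-negative and non-decreasing,
$$\varphi_c(f-X+Y)-\varphi_c(f)\ \ge\ \mathbf 1[X=0]\,\big(\varphi_c(f+Y)-\varphi_c(f)\big)-Xc(f).\tag{2.1}$$
Taking expectations gives
$$\Delta_\theta(t)\ \ge\ t(1-t)^f\,o\,c(f+1)-t\,fc(f).\tag{2.2}$$
In particular, $\Delta_\theta(t)\ge-tfc(f)$ for every type, and $\Delta_{(c,0,1)}(t)\ge tc(1)$.

## 2.3 Sums of Bernoulli variables

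**Lemma 2.2** *Let $\varphi:\mathbb N_0\to\mathbb R$ be convex. Let $S$ be a sum of $n$ independent Bernoulli variables with means $p_i$, and let $y=\sum_ip_i$.*

*(a) If $Y$ takes values in $\mathbb N_0$ and has mean $p\le1$, then $\mathbb E\varphi(\mathrm{Ber}(p))\le\mathbb E\varphi(Y)$.*

*(b) $\mathbb E\varphi(S)\le\mathbb E\varphi(\mathrm{Bin}(n,y/n))\le\mathbb E\varphi(\mathrm{Poi}(y))$, and the middle term is convex in $y$.*

*(c) The total variation distance between $S$ and $\mathrm{Poi}(y)$ is at most $\sum_ip_i^2$.*

**Proof** Part (a) follows from $\varphi(k)\ge\varphi(0)+k(\varphi(1)-\varphi(0))$. The first inequality in (b) is Hoeffding's [16], and the second follows by applying (a) to each summand. The second derivative of the middle term is a non-negative multiple of an expected second difference of $\varphi$. Part (c) is Le Cam's inequality [19]. □

By conditioning, (a) and (b) remain true when an independent $\mathbb N_0$-valued variable is added to every argument of $\varphi$.

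## 2.4 Label Cover

An instance consists of a bipartite graph on $V\cup U$ and a map $\pi_{vu}:[R]\to[R]$ for each edge $vu$. Labels $a(v),b(u)\in[R]$ satisfy the edge if $\pi_{vu}(a(v))=b(u)$. The *value* is the largest fraction of edges that a labeling satisfies.

**Theorem 2.3** ([2, 23]; see [13]) *For every $\eta'>0$ it is NP-hard to distinguish value $1$ from value at most $\eta'$. This holds for biregular instances whose degrees and alphabet size $R$ are constants depending only on $\eta'$.*

# 3 Selecting an equilibrium

**Theorem 3.1** *Given a polytopal congestion game and a rational $\delta\in(0,1)$, Algorithm 1 computes a pure $\delta$-equilibrium $s$ in time polynomial in the input size and $1/\delta$. If the cost functions lie in a cost class $\mathcal D$ with $2\delta\tau(\mathcal D)<1$, then*
$$C(s)\le\frac{\tau(\mathcal D)}{1-2\delta\tau(\mathcal D)}\,\mathrm{OPT}.$$
*For fixed $\delta$, finding an exact pure Nash equilibrium with this guarantee is in PLS.*

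## 3.1 Partial resampling

Let $\bar\varphi_e$ be the potential of the cost function that agrees with $c_e$ on $[n]$ and equals $c_e(n)$ afterwards. It is convex, and $\bar\varphi_e\le\varphi_{c_e}$ with equality on $[n]$. For a profile $s$ with loads $f_e$, and for $y\in[0,n]$, let
$$g_e^t(y)=\mathbb E\,\bar\varphi_e\big(\mathrm{Bin}(f_e,1-t)+\mathrm{Bin}(n,ty/n)\big).$$

**Lemma 3.2** *Given $s$ and a rational $t\in[0,1]$, one can compute in polynomial time a profile $s^t$ such that $\Phi(s^t)\le\sum_eg_e^t(x_e(s^*))$ for every profile $s^*$.*

**Proof** By Lemma 2.2(b), $g_e^t$ is convex. Its linear interpolation $\hat g_e$ at the integers is therefore convex and satisfies $\hat g_e\ge g_e^t$. Minimize $\sum_e\hat g_e(y_e)$ subject to $y=\sum_ix_i$ and $x_i\in P_i$. This is a linear program, and its value is at most $\sum_eg_e^t(x_e(s^*))$ for every $s^*$.

Write each $x_i$ as a convex combination of strategies. Independently for each player, keep $s_i$ with probability $1-t$, and otherwise draw a strategy from this combination. Player $i$ then uses $e$ with probability $(1-t)s_{ie}+tx_{ie}$.

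By Lemma 2.2(a), replacing this indicator by $\mathrm{Ber}((1-t)s_{ie})+\mathrm{Ber}(tx_{ie})$ does not decrease the expectation of $\bar\varphi_e$. Do this for all players and apply Lemma 2.2(b) to the second summands. The expected potential is then at most $\sum_eg_e^t(y_e)\le\sum_e\hat g_e(y_e)$.

The expected potential of a product distribution can be computed exactly by dynamic programming. The method of conditional expectations therefore yields $s^t$. □

In a network game one may use the unit flow polytopes instead of the $P_i$ and discard cycles, because $g_e^t$ is non-decreasing. So Theorem 3.1 covers all network games.

## 3.2 The local search algorithm

Let $\kappa=\delta^2/n$ and $Q=2\lceil n^2/\delta^2\rceil$.

> **Algorithm 1.** Start from any profile $s$, and repeat the following steps until neither applies.
>
> 1. If some player has regret larger than $\delta C(s)/n$, let her play a best response.
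> 2. Otherwise, if $\Phi(s^t)<(1-\kappa)\Phi(s)$ for some $t\in\{0,\frac1Q,\frac2Q,\dots,1\}$, replace $s$ by $s^t$.

**Proof (Theorem 3.1)** Each step multiplies $\Phi$ by at most $1-\kappa$. After scaling the costs to integers, this bounds the number of steps by a polynomial. The output $s$ is a $\delta$-equilibrium.

Let $f_e$ be the loads of $s$, and let $o_e$ be the loads of an optimum $s^*$. Let $w$ be the mixture to which each resource $e$ contributes weight one on the type $(c_e,f_e,o_e)$. Then $\mathsf E(w)=C(s)$ and $\mathsf O(w)=\mathrm{OPT}$. We claim that
$$\Psi_w(t)\ge-2\delta t\,C(s)\qquad\text{for all }t\in[0,1].\tag{3.1}$$

First let $t\le\delta/n$. Because $s$ is a $\delta$-equilibrium,
$$\sum_eo_ec_e(f_e+1)\ge\sum_iC_i(s_i^*,s_{-i})\ge(1-\delta)C(s).$$
Also $(1-t)^{f_e}\ge1-\delta$. So (2.2) gives $\Psi_w(t)\ge t((1-\delta)^2-1)C(s)$, which implies (3.1).

Now let $t\ge\delta/n$, and put $\Gamma(t)=\sum_eg_e^t(o_e)$. At each grid point $t'$, Lemma 3.2 and the stopping rule give $\Gamma(t')\ge(1-\kappa)\Phi(s)$. Choose $t'$ by rounding $t$ down if $t\le1/2$, and up otherwise.

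On passing from $t'$ to $t$, one of the two binomial variables increases stochastically. The other is thinned, each of its at most $n$ items being kept with probability at least $1-2/Q$. Hence
$$\Gamma(t)\ge(1-2/Q)^n\,\Gamma(t')\ge(1-\kappa)^2\Phi(s).$$
By Lemma 2.2(b), $\Psi_w(t)\ge\Gamma(t)-\Phi(s)\ge-2\kappa C(s)\ge-2\delta tC(s)$. This proves (3.1).

We may assume $C(s)>0$. Choose $c\in\mathcal D$ with $c(1)>0$, and add weight $2\delta C(s)/c(1)$ on the type $(c,0,1)$. By (2.2) and (3.1), the new mixture is feasible in Definition 2.1. Therefore $C(s)\le\tau(\mathcal D)(\mathrm{OPT}+2\delta C(s))$, which is the claimed bound.

For exact equilibria, perform Step 1 whenever some regret is positive. One iteration takes polynomial time and either lowers $\Phi$ or stops, so this defines a problem in PLS. Its solutions are pure Nash equilibria, and the analysis above applies to them. □

# 4 Hardness of selection

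**Theorem 4.1** *Let $\mathcal D$ be a cost class and let $0<\tau'<\tau(\mathcal D)$. There are constants $\delta>0$ and $J$ with the following property. For directed acyclic network games with cost functions in $\mathcal D$ and at most $J$ distinct sources, it is NP-hard to distinguish between:*

- *(Yes) $\mathrm{OPT}\le1$;*
- *(No) every pure or mixed $\delta$-equilibrium has social cost larger than $\tau'$.*

An algorithm that always finds a $\delta$-equilibrium of cost at most $\tau'\,\mathrm{OPT}$ would distinguish the two cases. Suppose instead that every solution of some problem in PLS yielded such an equilibrium. A solution of cost above $\tau'$ would then certify the No case, so NP = coNP would follow.

For the proof, fix a mixture $w$ with rational weights and a number $\gamma>0$ such that
$$\mathsf E(w)>\tau'\,\mathsf O(w)>0,\qquad\Psi_w(t)\ge\gamma t\quad\text{for all }t\in[0,1].\tag{4.1}$$
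To obtain it, take a feasible mixture with ratio above $\tau'$. Add a small weight on a type $(c,0,1)$ with $c(1)>0$, and then round the weights up slightly. The second condition follows from (2.2).

Each player will have the actions $0,1,\dots,R$. A profile in which all players take action $0$ will cost about $\mathsf E(w)$. The other actions are labels, and a satisfying labeling will cost about $\mathsf O(w)$. We first arrange that, without a good labeling, action $0$ is essentially the only way to minimize the potential. We then turn this statement about global minima into one about all equilibria.

## 4.1 Tests

Fix a Label Cover instance as in Theorem 2.3. A *slot* is a pair $(v,a)$ with $v\in V$ and $a\in\{0,\dots,R\}$. A *test* of type $(c,f,o)$ is a random list of slots. To generate it, draw $u\in U$ uniformly and then make the following independent draws.

1. For each $j\in[f]$, draw a uniform neighbor $v$ of $u$ and add the slot $(v,0)$.
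2. For each $j\in[o]$ and $b\in[R]$, draw a uniform neighbor $v$ of $u$ and add the slots $(v,a)$ for all $a\in\pi_{vu}^{-1}(b)$. We call these slots the *group* $(j,b)$.

Let $K$ bound the number of slots for all types in the support of $w$.

A *mixed labeling* $\mu$ assigns to every $v$ a distribution $\mu(v,\cdot)$ on the actions. Under $\mu$, each slot $(v,a)$ of a test is *occupied* independently with probability $\mu(v,a)$. Let $Z_\theta(\mu)$ be the number of occupied slots in a random test of type $\theta$.

Let $p_u$ be the average of $1-\mu(v,0)$ over the neighbors $v$ of $u$. Let $\|\mu\|$ be the average of $1-\mu(v,0)$ over all $v$. By biregularity, $\|\mu\|=\mathbb E_up_u$.

**Lemma 4.2** *Fix a type $\theta=(c,f,o)$, a number $\eta>0$, and a non-negative, non-decreasing convex function $\varphi$ with $\varphi(k)\le2^{O(k)}$. There is an $\eta'>0$, independent of $R$, such that for instances of value at most $\eta'$ and all $\mu$,*
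$$\mathbb E\varphi(Z_\theta(\mu))\ \ge\ \mathbb E_u\,\mathbb E\varphi\big(\mathrm{Bin}(f,1-p_u)+\mathrm{Poi}(op_u)\big)-\eta.$$

**Proof** Let $p_{u,b}$ be the average of $\sum_{a\in\pi_{vu}^{-1}(b)}\mu(v,a)$ over the neighbors $v$ of $u$. Then $\sum_bp_{u,b}=p_u\le1$.

Label each $v$ according to $\mu$, replacing action $0$ by an arbitrary label. Independently, label each $u$ so that it receives $b$ with probability at least $p_{u,b}$. In expectation this satisfies at least a fraction $\mathbb E_u\sum_bp_{u,b}^2$ of the edges. Hence $\mathbb E_u\sum_bp_{u,b}^2\le\eta'$.

Condition on $u$. The slots of the first kind contribute $\mathrm{Bin}(f,1-p_u)$. The groups contribute further independent $\mathbb N_0$-valued variables, and group $(j,b)$ has mean $p_{u,b}$. By Lemma 2.2(a), we may replace these variables by Bernoulli variables without increasing the expectation of $\varphi$. By Lemma 2.2(c), their sum is then within total variation distance $o\sum_bp_{u,b}^2$ of $\mathrm{Poi}(op_u)$.

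Choose $M$ such that $\mathbb E\,(\varphi(f+\mathrm{Poi}(o))-M)^+\le\eta/2$, and compare the expectations of $\min\{\varphi,M\}$. After averaging over $u$, the loss is at most $\eta/2+Mo\eta'$. This is at most $\eta$ for small $\eta'$. □

Put $G(\mu)=\sum_\theta w_\theta\,\mathbb E\varphi_c(Z_\theta(\mu))$. Let $\mu_0$ assign action $0$ to every vertex, so that $Z_\theta(\mu_0)=f$. By Lemma 4.2 and (4.1), for every $\eta>0$, instances of sufficiently small value satisfy
$$G(\mu)-G(\mu_0)\ \ge\ \mathbb E_u\Psi_w(p_u)-\eta\ \ge\ \gamma\|\mu\|-\eta\qquad\text{for all }\mu.\tag{4.2}$$

## 4.2 Designs

We will make $J$ copies of each player and fill the slots of a test with distinct copies. A *design* consists of $\Lambda$ non-empty lists $H_1,\dots,H_\Lambda$ of tuples in $[J]^K$, where each tuple has distinct entries.

The design is *$\zeta$-uniform* if, for every list $H_\ell$ and all $A_1,\dots,A_K\subseteq[J]$, the fraction of tuples of $H_\ell$ in $A_1\times\dots\times A_K$ is within $\zeta$ of $\prod_j|A_j|/J^K$. By multilinearity, the same estimate then holds for products of $[0,1]$-valued functions of the entries.

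Concatenate the lists into one list $h_1,h_2,\dots$. An *increasing cycle* consists of indices $i_1<\dots<i_q$ with $q\ge2$ and distinct copies $g_1,\dots,g_q$ such that $h_{i_j}$ contains $g_{j-1}$ and $g_j$ for every $j$. Here $g_0=g_q$.

**Lemma 4.3** *For all $K$, $\Lambda$ and $\zeta>0$ there is a $\zeta$-uniform design without increasing cycles.*

**Proof** Let $\nu=\lceil2K/\zeta^2\rceil$. Fill each list with $\nu J$ independent uniform tuples from $[J]^K$. By the Chernoff–Hoeffding bound, the probability that some product set has error above $\zeta/2$ in some list is at most $2\Lambda\,2^{KJ}e^{-\nu J\zeta^2/2}$. This tends to zero as $J\to\infty$.

The expected number of tuples with a repeated entry is at most $\Lambda\nu K^2$. The expected number of increasing cycles is at most
$$\sum_{q\ge2}\frac{(\Lambda\nu J)^q}{q!}\,J^q\Big(\frac{K^2}{J^2}\Big)^q\le e^{\Lambda\nu K^2}.$$
Neither bound depends on $J$. So for large $J$ there is an outcome with all errors at most $\zeta/2$ in which deleting a bounded number of tuples removes all repetitions and all increasing cycles. The deletions change each frequency by $O(1/J)$. □

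## 4.3 The coupled game

Let $T\ge1$ and $1/h\ge2$ be integers, and put $L=T/h$. For $z\in[L]$, define a distribution $\lambda_z$ on the *positions* $0,\dots,L$ by
$$\lambda_z(0)=(1-h)^z,\qquad\lambda_z(x)=h(1-h)^{z-x}\quad(1\le x\le z).$$
A *role* is a pair $(x,v)$ consisting of a position and a vertex $v\in V$.

**Templates.** For each type $\theta$ in the support of $w$, consider the following experiment. Draw $z\in[L]$ uniformly, draw a test of type $\theta$, and give each slot an independent position drawn from $\lambda_z$. An outcome is a *template*, and its *weight* is $w_\theta$ times its probability.

The Label Cover instance has bounded degrees, so each role occurs in a bounded number of templates. We can therefore color the templates greedily with a constant number $\Lambda$ of colors, so that distinct templates sharing a role have different colors.

**The game.** Fix a design. The players are the triples $(g,x,v)$, where $g\in[J]$ is a copy and $(x,v)$ is a role. Players at position $0$ have only action $0$. All other players have the actions $0,\dots,R$.

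There is one resource for each template and each tuple in $H_\ell$, where $\ell$ is the color of the template. If the template has type $(c,f,o)$, the cost function of the resource is $c$ times the weight of the template divided by $|H_\ell|$.

Player $(g,x,v)$ with action $a$ uses this resource if, for some $j$, the $j$-th slot is $(v,a)$, its position is $x$, and the $j$-th entry of the tuple is $g$. Thus each slot belongs to one player and one action. Different slots of a resource belong to different copies.

**Proposition 4.4** *For every $\varepsilon>0$ one can choose $\eta',T,h$ and $\zeta,\delta_0>0$ such that the following holds for every $\zeta$-uniform design.*

*(a) If the instance has value $1$, then $\mathrm{OPT}\le\mathsf O(w)+\varepsilon$.*

*(b) If it has value at most $\eta'$, then every mixed profile with total regret at most $\delta_0$ has cost at least $\mathsf E(w)-\varepsilon$.*

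**Proof** (a) Let every player at a positive position play the label of her vertex in a satisfying labeling. A group $(j,b)$ has no occupied slot unless $b$ is the label of $u$, and in that case it has at most one. A slot $(v,0)$ is occupied only if its position is $0$. Since $\frac1L\sum_z(1-h)^z\le1/T$, the social cost is at most
$$\mathsf O(w)+\frac1T\sum_\theta w_\theta\,f\,(f+o)\,c(f+o).$$
Choose $T$, depending only on $w$ and $\varepsilon$, so that the second term is at most $\varepsilon$.

(b) In this part, $O(\cdot)$ hides constants that depend only on $w$ and $K$. Let $s$ be a mixed profile. Let $\sigma_x(v,\cdot)$ be the average over $g$ of the mixed strategies of the players $(g,x,v)$. Put $\mu_z=\sum_x\lambda_z(x)\sigma_x$. Then $\sigma_0=\mu_0$ and
$$\mu_z=(1-h)\mu_{z-1}+h\sigma_z\qquad(z\in[L]).\tag{4.3}$$

Fix a template. Given the tuple, the probability of any pattern of occupied slots is a product of $[0,1]$-valued functions of the entries. By uniformity, its average over the tuples is within $\zeta$ of its value for independent copies. After averaging over positions, independent copies occupy each slot $(v,a)$ independently with probability $\mu_z(v,a)$. Hence
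$$C(s)=\frac1L\sum_{z=1}^L\sum_\theta w_\theta\,\mathbb E\big[Z_\theta(\mu_z)\,c(Z_\theta(\mu_z))\big]+O(\zeta).\tag{4.4}$$

Consider the deviation in which player $(g,x,v)$, for $x\ge1$, adopts the mixed strategy of player $(g,x-1,v)$. Let $D$ be the sum over all players of the cost changes caused by these *unilateral* deviations. The total regret is at most $\delta_0$, so $D\ge-\delta_0$.

Each cost change equals the corresponding change in expected potential. So $D$ is a sum over resources and slots of the change in expected potential caused by altering that slot alone. From the definition of $\lambda_z$,
$$\sum_x\lambda_z(x)\,\sigma_{\max\{x-1,0\}}=\mu_{z-1}.$$
The altered slot is therefore occupied according to $\mu_{z-1}$, while the other slots still follow $\mu_z$. Using uniformity as before, we get
$$D=\frac1L\sum_{z=1}^LD_z+O(\zeta).$$
Here $D_z$ is the sum, over the slots of a test, of the change in $\mathbb E\varphi_c$ when that one slot is switched from $\mu_z$ to $\mu_{z-1}$, averaged over tests and summed over types with weights $w_\theta$.

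For a fixed test, $\mathbb E\varphi_c$ is a multi-affine function of at most $K$ occupation probabilities, with second derivatives $O(1)$. By (4.3), each of these probabilities changes by at most $h$ between $\mu_z$ and $\mu_{z-1}$. The quantity $D_z$ is the first-order term of this change. Taylor's formula gives
$$D_z=G(\mu_{z-1})-G(\mu_z)+O(h^2).$$
The sum over $z$ telescopes. Together with $D\ge-\delta_0$ and (4.2), this yields
$$\gamma\|\mu_L\|-\eta\ \le\ G(\mu_L)-G(\mu_0)\ \le\ L\delta_0+O(Th+L\zeta).$$
By (4.3), $\|\mu_L\|\ge(1-h)^L\|\mu_z\|\ge4^{-T}\|\mu_z\|$. So for every $z$,
$$\|\mu_z\|\le\frac{4^T}{\gamma}\big(\eta+L\delta_0+O(Th+L\zeta)\big).\tag{4.5}$$

The number $T$ is already fixed. Choose $\eta$ next, which determines $\eta'$, $R$ and $K$. Then choose $h$, which determines $L$ and $\Lambda$. Finally choose $\zeta$ and $\delta_0$. In this order, the right side of (4.5) and the error in (4.4) can be made arbitrarily small.

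By a union bound, $Z_\theta(\mu_z)\ge f$ with probability at least $1-f\|\mu_z\|$. Hence (4.4) gives $C(s)\ge\mathsf E(w)-\varepsilon$. □

## 4.4 Embedding into a network

**Proof (Theorem 4.1)** Choose $\varepsilon$ such that $\mathsf E(w)-\varepsilon>\tau'(\mathsf O(w)+\varepsilon)$. Apply Proposition 4.4 with a design from Lemma 4.3. The design has constant size, so the game can be constructed in polynomial time.

Let $\delta=\delta_0/\mathsf E(w)$. A $\delta$-equilibrium of cost at most $\mathsf E(w)$ has total regret at most $\delta_0$. So in the No case, every $\delta$-equilibrium costs at least $\mathsf E(w)-\varepsilon$. After scaling the costs, we have the required gap. It remains to realize the game as a network game.

The *rank* of a resource is the index of its tuple in the concatenated list. Two resources of equal rank come from different templates of the same color, so they share no player.

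Represent the resources by vertex-disjoint arcs. Create one source for each copy $g$ and one sink for each player. For each player $i=(g,x,v)$ and each of her actions, add zero-cost *connector* arcs that form a path from source $g$, through the resources of that action in increasing order of rank, to the sink of $i$. These connectors are *owned* by that player and action. The network is acyclic and has $J$ sources.

Consider any path from source $g$ to the sink of a player $i$ in copy $g$. It alternates between connectors and resources, and the resources have ranks $i_1<\dots<i_p$. Let $g_0,\dots,g_p$ be the copies of the owners of its connectors. Then $g_0=g_p=g$, and the tuple $h_{i_j}$ contains $g_{j-1}$ and $g_j$.

Suppose the $g_j$ are not all equal. Delete the steps with $g_{j-1}=g_j$. A shortest closed segment of the remaining sequence is an increasing cycle, which is impossible.

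So the path enters and leaves each resource through connectors of copy $g$. That copy has only one slot in the resource, and the slot determines the player and the action. All connectors of the path therefore have the same owner, and the last connector shows that the player is $i$. Thus the paths available to $i$ correspond exactly to her actions. □

# 5 Applications

## 5.1 Symmetric congestion games

A game is *symmetric* if all players have the same strategy polytope $P$. The polytope has the IDP if, for every $k$, each integer point of $kP$ is a sum of $k$ integer points of $P$.

**Theorem 5.1** *Let $\mathcal D$ be a cost class. Suppose that, for some $\beta$, all $c\in\mathcal D$ satisfy $c(2k)\le\beta c(k)$ for all $k\ge1$. Suppose also that some $c^*\in\mathcal D$ has $c^*(1)<c^*(2)$. Consider symmetric polytopal games with cost functions in $\mathcal D$.*

*(i) If $\tau(\mathcal D)<\infty$, then for all $\varepsilon,\delta>0$ a $(1+\delta)$-approximate pure equilibrium of cost at most $(\tau(\mathcal D)+\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.*

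*(ii) For every $0<\tau'<\tau(\mathcal D)$ there is a $\delta>0$ such that it is NP-hard to find a $(1+\delta)$-approximate pure equilibrium of cost at most $\tau'\,\mathrm{OPT}$. More precisely, the gap problem of Theorem 4.1 is NP-hard for these equilibria. This holds for a constant number of players and for polytopes that have the IDP and a description of polynomial size.*

**Proof** (i) Run Algorithm 1 with a small parameter $\delta'$. Some player pays at least $C(s)/n$, and she could copy any player $i$ at cost at most $\beta C_i(s)$. Hence $\beta C_i(s)\ge(1-\delta')C(s)/n$. The regret of $i$ is thus at most $\frac{\delta'\beta}{1-\delta'}C_i(s)$, and the claim follows from Theorem 3.1.

(ii) Use Proposition 4.4 with the design in which every list consists of all tuples with distinct entries. This design is $\zeta$-uniform for large $J$. Let $c_0$ be the sum of $c^*$ and the cost functions occurring in $w$. Fix a rational $\xi>0$ with $\xi c_0(1)\le\varepsilon$.

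The symmetric game has $J$ players. A strategy consists of a copy $g$ and an admissible action for every role. It uses all resources that the players $(g,x,v)$ would use with these actions. It also uses a new *ticket* resource for $g$, with cost function $\xi c_0/J$.

We claim that, for large $J$ and small $\delta$, the players choose distinct copies in every $(1+\delta)$-approximate equilibrium. Suppose that the most popular copy $g$ is chosen by $k\ge2$ players. Then some copy $g'$ is vacant. All loads are at most $Kk$, and $c_0(Kk)=O(c_0(k))$ by the doubling condition. Here the constants do not depend on $J$ or $k$. A fraction $O(1/J)$ of the tuples contains $g$, so a player at $g$ pays $O(c_0(k)/J)$.

Let this player move to $g'$ and keep her actions. Exchanging $g$ and $g'$ in all tuples maps her old resources to her new ones and preserves the cost functions. If an old tuple does not contain $g'$, the new load is at most the old one. The tuples containing both $g$ and $g'$ form a fraction $O(1/J^2)$, so they add at most $O(c_0(k)/J^2)$ to her cost. On the ticket she saves at least
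$$\frac{\xi\,c_0(k)}{J}\Big(1-\frac{c_0(1)}{c_0(2)}\Big).$$
For large $J$ she therefore saves a constant fraction of her cost. This proves the claim.

A profile with distinct copies is a profile of the coupled game, with additional social cost $\xi c_0(1)$. Roles within one copy share no resource, so their regrets add up. The total regret in the coupled game is thus at most $\delta$ times the social cost of the symmetric profile. Proposition 4.4 gives the gap, as in Sect. 4.4.

Finally, add a zero-cost resource for every triple of copy, role and action, used by the strategies that make this choice. These coordinates range over the path polytope of an acyclic network, with one parallel branch per copy and the roles in series. All other coordinates are integral linear functions of them. So $P$ inherits the IDP and a description of polynomial size from the path polytope. □

## 5.2 Affine cost functions

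**Theorem 5.2** $\tau(\mathcal P_1)=(7+2\sqrt7)/6$.

**Proof** By linearity, it suffices to consider $c(k)=1$ and $c(k)=k$. In the first case, $\Delta_\theta(t)=t(o-f)$. In the second case, computing the mean and variance of the load gives
$$\frac{\Delta_\theta(t)}{t}=(1-t)\big(o(f+1)-f^2\big)+t\,\frac{o^2+2o-f^2-f}{2}.$$
So a mixture is feasible if and only if $\Psi_w'(0)\ge0$ and $\Psi_w(1)\ge0$.

Let $r=3+\sqrt7$ and $a=(2\sqrt7-5)/6$. Then $2ar=\frac12+a$ and $ar^2=\frac32+a$. The upper bound follows by summing the inequality
$$fc(f)+(\tfrac12+a)\Delta_\theta'(0)+\Delta_\theta(1)\le(2+a)\,oc(o)$$
with the weights $w_\theta$. For $c(k)=1$ this inequality is immediate. For $c(k)=k$, the right side minus the left side equals
$$a(f-ro)^2+f/2-ar^2o.$$
This is non-negative for $o=0$, and it equals $af(f-1)\ge0$ for $o=1$. For $o\ge2$ it is at least $(r/2-ar^2)o-1/(16a)\ge1.27\,o-1.29>0$.

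For the lower bound, take $c(k)=k$ and $\alpha=(r-1)/2$. Give the pairs $(f,o)=(0,1)$, $(1,1)$ and $(\lfloor rM\rfloor,M)$ the weights $\alpha+\varepsilon$, $r^2-r-\alpha$ and $M^{-2}$, respectively. As $M\to\infty$, we have $\Psi_w'(0)\to\varepsilon$ and $\Psi_w(1)\to3\varepsilon/2$. So the mixture is feasible for large $M$. As $\varepsilon\to0$, the ratio tends to
$$\frac{2r^2-r-\alpha}{r^2-r+1}=\frac{7+2\sqrt7}{6}.\qquad\square$$

## 5.3 Polynomial cost functions

**Theorem 5.3** *As $d\to\infty$, $\ \tau(\mathcal P_d)=(1+o(1))\,B_{d+1}\ln d$.*

**Proof** Let $c(k)=k^d$, $\varphi=\varphi_c$, $X\sim\mathrm{Poi}(1)$ and $H=\mathbb E\varphi(X)$. Recall that $B_d=\mathbb EX^d$. Define $y$ by $y\ln y=d$.

*Estimates.* The ratio of consecutive terms $k^d/k!$ lies between $y^{y/(k+1)}/(k+1)$ and $y^{y/k}/(k+1)$. Hence, for each fixed $\varepsilon>0$, the values $k$ with $|k-y|>\varepsilon y$ contribute only $e^{-\Omega(y)}B_d$ to $\mathbb EX^{d+1}$. We always have $k^d\le\varphi(k)\le k^{d+1}$. For $k\le2y$ we also have $\varphi(k)\le k^d/(1-e^{-d/k})=(1+o(1))k^d$. It follows that
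$$H=(1+o(1))B_d,\qquad B_{d+1}=(1+o(1))\,yB_d,\qquad B_d=(y/e)^de^{o(d)}.$$
Since $d/y=(1+o(1))\ln d$, it suffices to prove that $\tau(\mathcal P_d)=(1+o(1))(d+1)H$.

*Upper bound.* Let $\tilde c(k)=k^j$ with $j\le d$. Then $f\tilde c(f)\le(d+1)\varphi_{\tilde c}(f)$. The function $\varphi_{\tilde c}(k)$ is a non-negative combination of the binomial coefficients $\binom ki$ with $1\le i\le j+1$. As $\mathbb E\binom{\mathrm{Poi}(o)}{i}=o^i/i!$, we get $\mathbb E\varphi_{\tilde c}(\mathrm{Poi}(o))\le o\,\tilde c(o)H$ for every $o\in\mathbb N_0$. So $\Psi_w(1)\ge0$ implies $\mathsf E(w)\le(d+1)H\,\mathsf O(w)$.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and let $d$ be large. Put $F=\lfloor0.4y\rfloor$. Choose $M$ such that $(d+1)\varphi(M)\le(1+\varepsilon)M^{d+1}$. Use a mixture with three parts:

- (I) the types $(c,f,1)$ with weight $\Pr[X=f]$, for $f\le0.9y$;
- (II) the type $(c,F,1)$ with weight $H/(y^{1/4}F^d)$;
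- (III) the type $(c,M,0)$ with weight $(1-\varepsilon)(d+1)H/M^{d+1}$.

The weight in (II) tends to zero because $0.4e>1$. Thus $\mathsf O(w)\le1+o(1)$, while $\mathsf E(w)\ge(1-\varepsilon)(d+1)H$. It remains to check feasibility.

Let $0<t\le1/2$. By (2.2), part (I) contributes at least $-tH$ to $\Psi_w(t)$, and part (III) at least $-t(d+1)H$. For part (II), let $j=\lceil tF\rceil$. Then
$$(1-t)^F\ge4^{-j},\qquad\Pr[\mathrm{Poi}(t)=j]\ge\tfrac t2(2F)^{1-j},\qquad(F+j)^d\ge F^dy^{1.6j}.$$
The second estimate uses $t\ge(j-1)/F$, and the third uses $F+j\le y/1.6$. By (2.1),
$$\Delta_{(c,F,1)}(t)\ \ge\ tF^d\Big(\frac{y^{1.6}}{8}\Big(\frac{y^{1.6}}{8F}\Big)^{j-1}-F\Big)\ \ge\ tF^dy^{1.5}.$$
So part (II) contributes at least $tHy^{1.25}\ge t(d+2)H$, and $\Psi_w(t)\ge0$.

Let $t\ge1/2$. Since $\Delta_\theta(t)\ge-\varphi(f)$, parts (II) and (III) together contribute at least $-(1-\varepsilon^2+o(1))H$. For part (I), let $X_0=W+W'$ and $X_t=W+W''$, where $W\sim\mathrm{Poi}(1-t)$ and $W',W''\sim\mathrm{Poi}(t)$ are independent. Both $X_0$ and $X_t$ are distributed as $X$. Given that one of them equals $k$, the other is distributed as $\mathrm{Bin}(k,1-t)+\mathrm{Poi}(t)$. So part (I) contributes
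$$\mathbb E\big[(\varphi(X_t)-\varphi(X_0))\,\mathbf 1[X_0\le0.9y]\big].$$
Given $X_t=k\le1.1y$, the variable $X_0$ has mean and variance at most $0.55y+1$. By Chebyshev's inequality, $X_0\le0.9y$ with probability $1-o(1)$. The estimates above now show that part (I) contributes at least $(1-o(1))H$. Again $\Psi_w(t)\ge0$. □

## 5.4 The social optimum in networks

The construction also extends the hardness theorem of [22] from arbitrary strategy sets to networks.

**Corollary 5.4** *Let $c$ belong to a cost class, with $c(1)>0$ and $kc(k)$ convex. Consider directed acyclic network games whose cost functions are non-negative multiples of $c$. It is NP-hard to approximate OPT within any constant factor below*
$$\sup_{o\in\mathbb N}\frac{\mathbb E\,[\mathrm{Poi}(o)\,c(\mathrm{Poi}(o))]}{o\,c(o)},$$
*where both occurrences of $\mathrm{Poi}(o)$ denote the same variable. This holds with a constant number of sources. For $c(k)=k^d$ the supremum is $B_{d+1}$.*

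**Proof** Use the single type $(c,0,o)$ with weight one. Take $L=h=1$, and delete position $0$ and action $0$. A satisfying labeling has cost $o\,c(o)$. Every profile has $p_u=1$ for all $u$. In the No case, (4.4) and Lemma 4.2 with $\varphi(k)=kc(k)$ show that every profile costs at least $\mathbb E\varphi(\mathrm{Poi}(o))-\eta-O(\zeta)$. The embedding of Sect. 4.4 applies unchanged. The value of the supremum for $c(k)=k^d$ is computed in [22]. □

The algorithms of [20, 22] approach this factor, so it is the approximation threshold for networks.

# 6 Concluding remarks

For every cost class, a single linear program determines the best worst-case guarantee of efficient equilibrium selection. The guarantee is attained by local search on Rosenthal's potential with an enlarged neighborhood, and it cannot be improved even in acyclic networks.

Several questions remain. The number of sources in Theorem 4.1 depends on how close $\tau'$ is to $\tau(\mathcal D)$. It would be interesting to determine the threshold for each fixed number of sources, starting with two. Our embedding uses the directions of the arcs and says nothing about undirected networks. The deviations in Sect. 4.3 depend on the profile, so the lower bound does not cover correlated equilibria. Finally, we do not know a closed form for $\tau(\mathcal P_d)$ when $d\ge2$.
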